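# OPTIMAL APPROXIMATION FOR CONTINUOUS FACILITY LOCATION AND BICRITERIA k-CLUSTERING IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous clustering, centers may lie anywhere in the ambient space. The usual approach restricts them to the input points, which loses a factor of 2 in distance, and then runs a discrete approximation algorithm, which loses a second factor. We show that for facility location in $\mathbb{R}^d$ with the maximum norm, the second loss can be removed entirely. We give a deterministic polynomial time 2-approximation for continuous facility location with a uniform opening cost in this norm. When $d$ is part of the input, every smaller constant ratio is NP-hard, so the approximation threshold is exactly 2.

The algorithm follows from a bicriteria result. In the maximum norm, we find $\lceil 1.64k\rceil$ centers whose $k$-median cost is at most $2+\varepsilon$ times the optimum with $k$ centers. For $k$-means we obtain ratio $4+\varepsilon$ with $\lceil 2.2k\rceil$ centers. Unless P = NP, neither ratio can be improved with $O(k)$ centers. When distances are raised to an integer power $z\ge 2$, we obtain the optimal ratio $2^z$ for continuous facility location in arbitrary metric spaces. The threshold with exactly $k$ centers remains open.

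**Key words.** facility location, $k$-median clustering, $k$-means clustering, maximum norm, round-or-cut, approximation algorithms

**AMS subject classifications.** 68W25, 68Q25, 90B80

## 1. Introduction.

A clustering problem is *discrete* if the centers must be taken from a given list, and *continuous* if they may be any points of the ambient space. In *$k$-median* (resp., *$k$-means*) clustering, one chooses $k$ centers to minimize the sum of distances (resp., squared distances) from the input points to their nearest centers. In *facility location*, the number of centers is unrestricted, but each one has an opening cost.

Continuous problems are usually solved by listing the input points as candidate centers. This at most doubles the optimal sum of distances, and the factor 2 then multiplies the ratio of the discrete algorithm. The product is visible in the work of Chen [5]. He runs a $(5+\varepsilon)$-approximation on a coreset and obtains ratio $10+\varepsilon$, because the optimal centers need not belong to the coreset [5, Theorem 6.2]. The same factor appears when he passes from discrete to continuous centers [5, Remark 2]. This raises the question of whether both losses must be paid.

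For the discrete problems, the second loss is now well understood. Cohen-Addad et al. [7] and Byrka et al. [3] obtained ratio $2+\varepsilon$ for $k$-median, and Buhai et al. [2] obtained 1.95. A recent preprint [15] claims the optimal ratio $1+2/e+\varepsilon$. For facility location, Hajiaghayi, Mahdian, and Mirrokni [12] attain the threshold of about 1.463 identified by Guha and Khuller [11]. Since the discrete problems are hard to approximate, multiplying their ratios by 2 cannot give 2.

For the continuous problems, Cohen-Addad, Karthik, and Lee [9] showed that the first loss is necessary. In the maximum norm it is NP-hard to beat ratio 2 for $k$-median, or ratio 4 for $k$-means. This norm is the natural test case. Every finite metric embeds in it isometrically, in such a way that no other ambient space offers better centers (see Remark 1).

The closest earlier work is that of Chakrabarty, Negahbani, and Sarkar [4], who asked whether the reduction to the discrete problem can be beaten. They gave a 2.32-approximation for continuous facility location with a uniform opening cost, valid in every metric space, and a hardness of essentially 2. We know of no better published ratio, even for the maximum norm. For bicriteria $k$-median, the greedy algorithm of Hsu and Telgarsky [13] reaches ratio $2+\varepsilon$ with $O(k\log(1/\varepsilon))$ centers. That number grows as the ratio approaches 2, so it does not give ratio 2 for facility location.

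**Our results.** We write $\ell_\infty^d$ for $\mathbb{R}^d$ with the maximum norm. The following algorithms are deterministic, and their running times are polynomial in the input size (including $d$) and in $1/\varepsilon$.

(i) Continuous facility location in $\ell_\infty^d$, with a uniform opening cost, has a 2-approximation (Theorem 6.1).

(ii) In $\ell_\infty^d$, one can find $\lceil1.64k\rceil$ centers with cost at most $2+\varepsilon$ times the optimal continuous $k$-median cost (Theorem 4.6). For $k$-means, $\lceil2.2k\rceil$ centers give ratio $4+\varepsilon$ (Theorem 5.2).

(iii) For every fixed integer $z\ge2$, continuous facility location with a uniform opening cost and $z$th powers of distances has a $2^z$-approximation in every metric space (Theorem 6.1).

Unless P = NP, none of these ratios can be replaced by a constant below $2^z$, where $z$ is the power of the distance (Appendix A). Using Chen's coresets, we also obtain randomized versions of (ii) that run in time linear in the number of points, or in one pass over a stream.

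We do not obtain ratio $2+\varepsilon$ with exactly $k$ centers, and we prove (i) and (ii) only for the maximum norm.

The difficulty is that ratio 2 leaves no slack. If all points of an optimal cluster are at distance 1 from its center, their pairwise distances may all be 2. These points then need a center within distance 2 almost surely, so random sampling alone does not suffice. A greedy selection of well-separated points gives such a guarantee, but it may serve the other points badly. Opening both the sampled and the greedy centers takes about $3.2k$ centers in our analysis, which is too many for (i).

In the maximum norm, one center can do both jobs. We project a sampled point onto a cube around a greedily selected point. The projection stays close to the greedy point, and it retains the distance bounds that we need from the sampled point. The size of the cube is chosen so that the savings on nearby centers pay for the displacement.

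Several ingredients are borrowed. The greedy selection is the filtering of Lin and Vitter [14] and of Shmoys, Tardos, and Aardal [16]. Drawing one center for each selected point, with an exponential bound on the probability of a miss, is due to Chudak and Shmoys [6]. The use of the ellipsoid method with disjoint-ball inequalities follows [4]. We represent an unknown center by its nearest input point and a radius, as Cohen-Addad et al. [8] do. The new ingredients are the projection, the refinement of the disjoint-ball inequalities that makes it usable, and the choice and analysis of the cubes.

Section 2 contains the definitions, and section 3 the linear relaxation. Section 4 treats $k$-median clustering. Section 5 treats $k$-means clustering and higher powers. Section 6 gives the applications, including facility location, and section 7 lists open problems.

## 2. Problem definition.

Let $(X,\mathbf d)$ be a metric space, and let $\mathbf d(C,p)=\min_{c\in C}\mathbf d(c,p)$. The input is a set $P\subseteq X$ of $n$ distinct points with positive integer weights $\mathbf w(p)$. Let $W$ be the total weight and $D$ the diameter of $P$.

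If $X=\ell_\infty^d$, the points are given by integer coordinates. Otherwise, only their pairwise distances are given, and these are integers. Throughout, $z$ is a fixed positive integer.

**DEFINITION 2.1** (continuous clustering). *For a finite nonempty set $C\subseteq X$, let*
$$\nu_z(C,P)=\sum_{p\in P}\mathbf w(p)\,\mathbf d(C,p)^z,\qquad \mathrm{opt}_z(k,P)=\inf_{C\subseteq X,\ |C|\le k}\nu_z(C,P).$$
*The cases $z=1$ and $z=2$ are continuous $k$-median and $k$-means clustering.*

**DEFINITION 2.2** (continuous facility location). *Given also a rational opening cost $f>0$, find a finite nonempty set $C\subseteq X$ minimizing $f|C|+\nu_z(C,P)$.*

If $k\ge n$, the set $P$ is a solution of cost zero. In sections 3–5 we therefore assume $k<n$. Then two input points share a center in every solution, and one of them is at distance at least $1/2$ from it. A single input point is a solution of cost at most $WD^z$. Hence
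$$2^{-z}\le\mathrm{opt}_z(k,P)\le WD^z.\tag{1}$$

*Remark 1.* For any metric space $X\supseteq P$, the map $x\mapsto(\mathbf d(x,p))_{p\in P}$ into $\ell_\infty^n$ increases no distance and is an isometry on $P$. The image of $P$ depends only on the distances within $P$. Thus the continuous optimum of this image is the smallest optimum over all metric spaces containing $P$.

## 3. A relaxation with labeled centers.

This section applies to every metric space. Let $\eta\in(0,1)$ be the reciprocal of an integer, and let $r_0=\eta/(2W)$. Let $\mathcal R$ consist of the radii $r_0(1+\eta)^i$, for $i=0,1,\dots$, up to the first one that is at least $WD$.

A *label* is a pair $t=(q_t,a_t)\in P\times\mathcal R$. It stands for an unknown center whose cluster has $q_t$ as its closest member, at distance about $a_t$. An *option* of $p\in P$ is a pair $(t,r)$, with $r\in\mathcal R$, such that
$$a_t\le r\qquad\text{and}\qquad \mathbf d(p,q_t)\le r+a_t.\tag{2}$$

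We use a variable $y_t\ge0$ for each label, and a variable $x_p(t,r)\ge0$ for each option of each point. For a real number $u$, put
$$F_{p,t}(u)=\sum_{r\le u}x_p(t,r).$$
For a cost budget $V$, the *basic constraints* are nonnegativity together with
$$\sum_t y_t\le k,\qquad \sum_{t,r}x_p(t,r)=1\ \ (p\in P),\qquad \sum_p\mathbf w(p)\sum_{t,r}x_p(t,r)\,r^z\le V.\tag{3}$$

Now let $t$ be a label and $Q\subseteq P$. Let $(u_p)_{p\in Q}$ be nonnegative numbers with $\mathbf d(p,p')>u_p+u_{p'}$ for all distinct $p,p'\in Q$. The corresponding *packing inequality* is
$$\sum_{p\in Q}F_{p,t}(u_p)\le y_t.\tag{4}$$
There are finitely many distinct packing inequalities, and their coefficients lie in $\{0,\pm1\}$. Let $\mathcal K(V)$ be the polytope defined by the basic constraints and all packing inequalities.

**LEMMA 3.1.** *If $V>((1+\eta)^z+\eta)\,\mathrm{opt}_z(k,P)$, then $\mathcal K(V)$ is nonempty.*

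*Proof.* Choose $C^*\subseteq X$ of size at most $k$, with $\nu_z(C^*,P)\le WD^z$ and $((1+\eta)^z+\eta)\nu_z(C^*,P)\le V$. Every distance $\mathbf d(C^*,p)$ is at most $WD$. Round it up to the nearest radius $r_p\in\mathcal R$. Since $Wr_0^z\le\eta2^{-z}$, inequality (1) gives
$$\sum_p\mathbf w(p)r_p^z\le(1+\eta)^z\nu_z(C^*,P)+Wr_0^z\le V.$$

Assign each point to a nearest center. Give each nonempty cluster the label $(q,r_q)$, where $q$ is a member minimizing $r_q$. Distinct clusters receive distinct labels. For each such label $t$, set $y_t=1$, and set $x_p(t,r_p)=1$ for every member $p$ of its cluster. Set all other variables to zero.

Any two members $p,p'$ of a cluster satisfy $\mathbf d(p,p')\le r_p+r_{p'}$. Hence each pair $(t,r_p)$ used above is an option of $p$. For the same reason, at most one term on the left of (4) is nonzero. A nonzero term equals 1 and occurs only if $y_t=1$. □

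We do not need to test all packing inequalities. An *$m$-rounding procedure* is a deterministic polynomial time algorithm that takes a rational point satisfying the basic constraints. It returns either a violated packing inequality, or a set $C$ of at most $m$ centers with $\nu_z(C,P)\le2^zV$.

**LEMMA 3.2.** *Given an $m$-rounding procedure and $0<\varepsilon<1$, one can find at most $m$ centers of cost at most $(2^z+\varepsilon)\,\mathrm{opt}_z(k,P)$. The algorithm is deterministic, and its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* We use the following form of the ellipsoid method [10, section 6.4]. Given a separation oracle for a polytope whose inequalities have polynomial encoding length, one can find a point of the polytope, or decide that it is empty, in oracle-polynomial time.

Run this method on $\mathcal K(V)$. Answer each query by checking the basic constraints and then calling the rounding procedure. Stop if the procedure returns centers. If the method outputs a point of $\mathcal K(V)$, call the procedure on that point, which must yield centers. Every answer given to the method is a valid violated inequality. Therefore we obtain centers whenever $\mathcal K(V)$ is nonempty.

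Try the values $V=2^{-z}(1+\eta)^i$, for $i=0,1,\dots$, up to the first one exceeding $(2^z+1)WD^z$. Keep the cheapest solution found. By (1) and Lemma 3.1, its cost is at most
$$2^z(1+\eta)\big((1+\eta)^z+\eta\big)\,\mathrm{opt}_z(k,P).$$
It suffices to take $\eta$ of order $\varepsilon$, with a small constant depending on $z$. The numbers of radii and budgets are polynomial, as are their encoding lengths. □

## 4. k-median clustering in the maximum norm.

In this section $X=\ell_\infty^d$. Fix a rational constant $\gamma>1$ and a point $(x,y)$ satisfying the basic constraints. For an option $(t,r)$ of $p$, we call $r$ its *radius*, $r-a_t$ its *offset*, and $\gamma x_p(t,r)$ its *mass*. The options of each point have total mass $\gamma$.

### 4.1. The rounding procedure.

#### 4.1.1. Step 1: Choosing the cubes.

For $p\in P$, call a pair $(R,H)$ of nonnegative numbers *sufficient* if the options of $p$ with radius at most $R$ and offset at most $H$ have total mass at least 1. Choose a sufficient pair $(R_p,H_p)$ that minimizes $2R+H$, and put
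$$B_p=2R_p+H_p.$$
We may lower $R$ and $H$ to the largest radius and the largest offset that they admit. So the minimum is attained, and only polynomially many pairs need to be examined.

Scan $P$ in nondecreasing order of $R_p+H_p$, starting with $L=\emptyset$. Add $p$ to $L$ unless some $l\in L$ satisfies $\mathbf d(p,l)\le R_p+R_l$. For $l\in L$ and a label $t$, put
$$u_{l,t}=\min(R_l,\ a_t+H_l).$$
The sufficiency of $(R_l,H_l)$ means that
$$\gamma\sum_tF_{l,t}(u_{l,t})\ge1.\tag{5}$$

#### 4.1.2. Step 2: Looking for a violated inequality.

For all labels $t$, points $p\in P$, and radii $r\in\mathcal R$, test whether
$$\sum_{l\in L}F_{l,t}(u_{l,t})\le y_t,\tag{6}$$
$$F_{p,t}(r)+\sum_{l\in L:\ \mathbf d(p,l)>r+u_{l,t}}F_{l,t}(u_{l,t})\le y_t.\tag{7}$$
Distinct $l,l'\in L$ satisfy $\mathbf d(l,l')>R_l+R_{l'}\ge u_{l,t}+u_{l',t}$, and the sum in (7) never includes $l=p$. Thus both are packing inequalities. If one fails, return it. From now on, assume that all of them hold.

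#### 4.1.3. Step 3: Sampling and projecting.

By (5), we can choose numbers $\pi_{l,t}$ with
$$0\le\pi_{l,t}\le\gamma F_{l,t}(u_{l,t}),\qquad \sum_t\pi_{l,t}=1\quad(l\in L).$$
Put $\sigma_t=\gamma y_t-\sum_{l\in L}\pi_{l,t}$ and $s=\lceil\gamma k\rceil-|L|$. By (6), each $\sigma_t$ is nonnegative. Also, $\sum_t\sigma_t\le\gamma k-|L|\le s$.

Let $c(l,t)$ be the coordinatewise projection of $q_t$ onto the cube of radius $H_l$ around $l$. That is, its $i$th coordinate is the point of $[l_i-H_l,\ l_i+H_l]$ nearest to $(q_t)_i$.

Form the center set $C$ by the following independent draws.

(i) For each $l\in L$, draw one label $t$ with probability $\pi_{l,t}$, and open $c(l,t)$.

(ii) Make $s$ further draws. Each selects label $t$ with probability $\sigma_t/s$ and opens $q_t$. With the remaining probability, it opens nothing.

If $s=0$, then all $\sigma_t$ vanish and (ii) is omitted. In every outcome, $1\le|C|\le\lceil\gamma k\rceil$. The expected number of draws that select label $t$ is exactly $\gamma y_t$. We remove the randomness in the proof of Theorem 4.6.

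### 4.2. Proof of correctness.

The next lemma is the only part of the analysis that uses the maximum norm.

**LEMMA 4.1.** *The point $c=c(l,t)$ satisfies $\mathbf d(c,l)\le H_l$. Moreover, for every $p\in\mathbb R^d$,*
$$\mathbf d(c,p)\le\max\big(\mathbf d(q_t,p),\ \mathbf d(l,p)-H_l\big).$$

*Proof.* The first claim holds by construction. Write $q=q_t$ and fix a coordinate $i$. By symmetry, assume $p_i\ge c_i$. If $c_i\ge q_i$, then $p_i-c_i\le p_i-q_i\le\mathbf d(q,p)$. Otherwise, the projection lowered this coordinate, so $c_i=l_i+H_l$. Then $p_i-c_i\le\mathbf d(l,p)-H_l$. □

For the rest of the analysis, fix $p\in P$ and write $B=B_p$.

**LEMMA 4.2.** *In every outcome, $\mathbf d(C,p)\le B$.*

*Proof.* There is a point $l\in L$, possibly $p$ itself, with $\mathbf d(p,l)\le R_p+R_l$ and $R_l+H_l\le R_p+H_p$. Some center lies within $H_l$ of $l$. Hence $\mathbf d(C,p)\le R_p+R_l+H_l\le2R_p+H_p$. □

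For $\rho\ge0$, let $M(\rho)$ be the total mass of the options $(t,r)$ of $p$ with $r+a_t\le\rho$. Equivalently, $M(\rho)=\gamma\sum_tF_{p,t}(\rho-a_t)$.

**LEMMA 4.3.** *For every $\rho\ge0$, we have $\mathbf{Pr}[\mathbf d(C,p)>\rho]\le e^{-M(\rho)}$.*

*Proof.* Call a draw a *hit* if it opens a center within distance $\rho$ of $p$. Fix a label $t$ with $F_{p,t}(\rho-a_t)>0$. Let $r$ be the largest radius such that $r\le\rho-a_t$ and $(t,r)$ is an option of $p$. Then $F_{p,t}(r)=F_{p,t}(\rho-a_t)$.

By (2), we have $\mathbf d(p,q_t)\le\rho$. Thus every draw of kind (ii) that selects $t$ is a hit. If $l\in L$ satisfies $\mathbf d(p,l)\le r+u_{l,t}$, then
$$\mathbf d(p,l)-H_l\le r+a_t\le\rho.$$
By Lemma 4.1, the draw of such an $l$ is also a hit whenever it selects $t$. The expected number of hits that select $t$ is therefore at least
$$\gamma y_t-\sum_{l\in L:\ \mathbf d(p,l)>r+u_{l,t}}\pi_{l,t}\ \ge\ \gamma F_{p,t}(r),$$
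where the inequality follows from (7).

Summing over labels shows that the hit probabilities $\theta_1,\theta_2,\dots$ of the draws add up to at least $M(\rho)$. By independence, the probability of no hit is $\prod_j(1-\theta_j)\le e^{-M(\rho)}$. □

We now compare these bounds with the cost of $p$ in the relaxation. Consider an option with radius $r$ and offset $h$, where $0\le h\le r$. It contributes to $M(\rho)$ exactly when $\rho\ge2r-h$. For $0\le\rho<B$, we say that this option is

- *early* at $\rho$, if $2r-h\le\rho<2r$;
- *middle* at $\rho$, if $2r\le\rho<B-h$;
- *late* at $\rho$, if $\rho\ge\max(2r,\,B-h)$.

Let $M_1(\rho)$, $M_2(\rho)$, and $M_3(\rho)$ be the total masses of the early, middle, and late options, respectively. On $[0,B)$ we have $M=M_1+M_2+M_3\le\gamma$.

**CLAIM 4.4.**

(i) *For $0\le\rho<B$, we have $M_2(\rho)\le\min(1,M(\rho))$.*

(ii) *We have*
$$\gamma\Big(2^z\sum_{t,r}x_p(t,r)r^z-\mathbf E\big[\mathbf d(C,p)^z\big]\Big)\ \ge\ \int_0^B\Big(\gamma\big(1-e^{-M}\big)-M_2-M_3\Big)\,z\rho^{z-1}\,d\rho.\tag{8}$$

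*Proof.* (i) Suppose that $M_2(\rho)\ge1$, and let $H$ be the largest offset of an option that is middle at $\rho$. Then $H<B-\rho$, and all these options have radius at most $\rho/2$. So $(\rho/2,H)$ is a sufficient pair with $2(\rho/2)+H<B$. This contradicts the choice of $B$. The bound $M_2\le M$ is immediate.

(ii) For $\rho<B$, the options with $2r\le\rho$ are precisely the middle and late ones. Hence
$$\gamma\sum_{t,r}x_p(t,r)(2r)^z\ \ge\ \int_0^B(\gamma-M_2-M_3)\,z\rho^{z-1}\,d\rho.$$
By Lemmas 4.2 and 4.3,
$$\gamma\,\mathbf E\big[\mathbf d(C,p)^z\big]\le\int_0^B\gamma e^{-M}\,z\rho^{z-1}\,d\rho.$$
Subtracting gives (8). □

**LEMMA 4.5.** *If $\gamma=1.64$, then $\mathbf E[\mathbf d(C,p)]\le2\sum_{t,r}x_p(t,r)\,r$.*

*Proof.* We first check that
$$\gamma(1-e^{-M})\ge\tfrac12M+\tfrac12\min(1,M)\qquad\text{for }0\le M\le\gamma.$$
The left side is concave, and the right side is linear on each of $[0,1]$ and $[1,\gamma]$. So it suffices to check three values. At $M=0$, both sides vanish. At $M=1$, the left side exceeds 1.03 and the right side is 1. At $M=\gamma$, the left side exceeds 1.321 and the right side is 1.32.

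By Claim 4.4(i), the integrand of (8) for $z=1$ is therefore at least
$$\tfrac12(M_1+M_2+M_3)+\tfrac12M_2-M_2-M_3=\tfrac12(M_1-M_3).$$

Consider an option with radius $r$ and offset $h$. It is late on an interval of length at most $h$. If it is ever late, then $2r<B$, so it is early on the entire interval $[2r-h,2r)$, which has length $h$. Summing over the options, weighted by mass, gives $\int_0^BM_1\ge\int_0^BM_3$. Thus the right side of (8) is nonnegative. □

**THEOREM 4.6.** *Given a weighted set $P\subseteq\ell_\infty^d$, an integer $k\ge1$, and $0<\varepsilon<1$, one can compute a set $C\subseteq\ell_\infty^d$ with*
$$|C|\le\lceil1.64k\rceil\qquad\text{and}\qquad\nu_1(C,P)\le(2+\varepsilon)\,\mathrm{opt}_1(k,P).$$
*The algorithm is deterministic, and its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take $\gamma=1.64$. If Step 2 finds no violated inequality, then Lemma 4.5 and (3) give $\mathbf E[\nu_1(C,P)]\le2V$.

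We derandomize by conditional expectations. Suppose that the outcomes of some draws have been fixed. The conditional probability that $\mathbf d(C,p)>\rho$ is a product with one factor per draw. As a function of $\rho$, it changes only at the distances from $p$ to the polynomially many points $q_t$ and $c(l,t)$. So the conditional expected cost can be computed exactly in polynomial time.

Fix the draws one at a time without increasing this expectation. The result has cost at most $2V$. This gives a $\lceil1.64k\rceil$-rounding procedure, and Lemma 3.2 applies. □

## 5. k-means clustering and higher powers.

### 5.1. k-means clustering in the maximum norm.

We use the procedure of section 4.1 with $z=2$ and a larger $\gamma$. Lemmas 4.1–4.3 and Claim 4.4 apply unchanged.

**LEMMA 5.1.** *If $\gamma=2.2$, then $\mathbf E[\mathbf d(C,p)^2]\le4\sum_{t,r}x_p(t,r)\,r^2$.*

*Proof.* We have
$$\gamma(1-e^{-M})\ge\tfrac58M+\tfrac9{16}\min(1,M)\qquad\text{for }0\le M\le\gamma.$$
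As before, it suffices to check $M=0$, $M=1$, and $M=\gamma$. At $M=1$, the left side exceeds 1.39 and the right side is 1.1875. At $M=\gamma$, the left side exceeds 1.95 and the right side is 1.9375. By Claim 4.4(i),
$$\gamma(1-e^{-M})-M_2-M_3\ \ge\ \tfrac58M_1+\tfrac3{16}M_2-\tfrac38M_3.$$

Fix an option with radius $r$ and offset $h\le r$. Let $I_1,I_2,I_3$ be the integrals of $2\rho$ over the intervals on which it is early, middle, and late. By (8), it is enough to prove that $I_3\le\frac53I_1+\frac12I_2$.

This is trivial if the option is never late. Otherwise $2r<B$. Put $v=\max(2r,B-h)$, so that $B\le v+h$. Then
$$I_1=4rh-h^2\ge3rh,\qquad I_2=v^2-4r^2\ge4h(v-2r).$$
Consequently,
$$I_3\le(v+h)^2-v^2=2h(v-2r)+4rh+h^2\le\tfrac12I_2+5rh\le\tfrac12I_2+\tfrac53I_1.\qquad\square$$

The derandomization in Theorem 4.6 works for every $z$. Together with Lemma 3.2, it gives the following.

**THEOREM 5.2.** *Given a weighted set $P\subseteq\ell_\infty^d$, an integer $k\ge1$, and $0<\varepsilon<1$, one can compute a set $C\subseteq\ell_\infty^d$ with*
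$$|C|\le\lceil2.2k\rceil\qquad\text{and}\qquad\nu_2(C,P)\le(4+\varepsilon)\,\mathrm{opt}_2(k,P).$$
*The algorithm is deterministic, and its running time is polynomial in the input size and $1/\varepsilon$.*

### 5.2. Arbitrary metric spaces.

In a general metric space we cannot project. Instead, we open the greedy points and the sampled points separately. This uses more centers, which facility location can afford when $z\ge2$.

**THEOREM 5.3.** *Fix an integer $z\ge1$. Given a weighted set $P$ in any metric space $X$, an integer $k\ge1$, and $0<\varepsilon<1$, one can compute a set $C\subseteq P$ with*
$$|C|\le\lfloor1.6k\rfloor+\lceil1.6k\rceil\qquad\text{and}\qquad\nu_z(C,P)\le(2^z+\varepsilon)\,\mathrm{opt}_z(k,P).$$
*The algorithm is deterministic and uses only distances within $P$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* We give a rounding procedure with $\gamma=1.6$. Let $R_p$ be the smallest radius with $\gamma\sum_tF_{p,t}(R_p)\ge1$. Build $L$ as in Step 1, but scan in nondecreasing order of $R_p$. Test the packing inequalities
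$$\sum_{l\in L}F_{l,t}(R_l)\le y_t\qquad\text{and}\qquad F_{p,t}(r)\le y_t$$
for all $t$, $p$, and $r\in\mathcal R$. If one fails, return it.

Otherwise, summing the first family over $t$ gives $|L|\le\gamma k$. Open all points of $L$, which ensures $\mathbf d(C,p)\le2R_p$ for every $p$. Then make $\lceil\gamma k\rceil$ independent draws. Each selects label $t$ and opens $q_t$ with probability $\gamma y_t/\lceil\gamma k\rceil$, and opens nothing with the remaining probability.

Fix $p$ and $0\le\rho<2R_p$, and put $U=\gamma\sum_tF_{p,t}(\rho/2)$. The choice of $R_p$ gives $U<1$. By (2), every label that contributes to $U$ satisfies $\mathbf d(p,q_t)\le\rho$. By the second family of inequalities, the expected number of draws that open a center within $\rho$ of $p$ is at least $U$. Hence
$$\mathbf{Pr}[\mathbf d(C,p)>\rho]\le e^{-U}\le1-(1-1/e)U\le1-\sum_tF_{p,t}(\rho/2),$$
where we used $1-1/e>1/\gamma$.

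For $\rho\ge2R_p$ the probability is zero, so the final bound holds for all $\rho\ge0$. Integrating against $z\rho^{z-1}d\rho$ gives
$$\mathbf E[\mathbf d(C,p)^z]\le\sum_{t,r}x_p(t,r)(2r)^z.$$
Thus the expected cost is at most $2^zV$. Derandomize as in Theorem 4.6 and apply Lemma 3.2. □

## 6. Applications.

### 6.1. Facility location.

The bounds on the number of centers leave enough room to pay for the $\varepsilon$ in the connection cost.

**THEOREM 6.1.** *Continuous facility location with a uniform opening cost has a deterministic polynomial time algorithm with approximation ratio*

(i) *2, for $z=1$ and $X=\ell_\infty^d$;*

(ii) *$2^z$, for every fixed integer $z\ge2$ and every metric space $X$.*

*Unless P = NP, no smaller constant ratio is achievable in polynomial time in either case, already for $X=\ell_\infty^d$ with $d$ part of the input.*

*Proof.* Return the cheapest of the following solutions:

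- the set $P$;
- all subsets of $P$ of size 1 or 2;
- for each $3\le k<n$, the output of Theorem 4.6 (if $z=1$) or Theorem 5.3 (if $z\ge2$), with $\varepsilon=1/n$.

Let $C^*$ be any solution. If some point has $\mathbf w(p)\mathbf d(C^*,p)^z>f$, then opening it lowers the total cost. So we may assume that $\nu_z(C^*,P)\le nf$. Put $k=|C^*|$.

If $k\ge n$, the solution $P$ costs no more than $C^*$. If $k\le2$, replace each center of $C^*$ by its nearest input point. This at most doubles each distance $\mathbf d(C^*,p)$, and the resulting set is on our list.

In the remaining case, the solution computed for this $k$ has at most $2^zk-1$ centers. For $z=1$, this holds because $1.64k\le2k-1$ when $k\ge3$. For $z\ge2$, it holds because $\lfloor1.6k\rfloor+\lceil1.6k\rceil\le(2k-1)+2k$. The total cost is therefore at most
$$f(2^zk-1)+\Big(2^z+\frac1n\Big)\nu_z(C^*,P)\ \le\ 2^z\big(fk+\nu_z(C^*,P)\big).$$

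The lower bound is Theorem A.1. □

### 6.2. Linear time and streaming.

Here $P$ is an unweighted multiset of $n$ points from $\{1,\dots,\Delta\}^d$, with the maximum norm. We use Chen's coresets in the following form.

**THEOREM 6.2** (see [5]). *Let $z\in\{1,2\}$, and let $P$ consist of $n$ points of a fixed finite metric space $Y$. For $K=O(\sqrt n)$, one can compute a weighted subset $\mathcal S$ of total weight $n$ and size $\mathrm{poly}(K,\log|Y|,\log n,1/\varepsilon)$ such that, with probability at least 0.9,*
$$|\nu_z(C,\mathcal S)-\nu_z(C,P)|\le\varepsilon\,\nu_z(C,P)\qquad\text{for all }C\subseteq Y\text{ with }|C|\le K.$$
*This takes $O(nK)$ time, counting a distance evaluation as one step. For any $K$, such a set can also be computed in one pass over an insertion-only stream, storing $\mathrm{poly}(K,\log|Y|,\log n,1/\varepsilon)$ weighted points.*

This is [5, Theorems 3.6 and 5.5, and Appendix B], with the union bound taken over the $|Y|^K$ center sets in $Y$. The underlying sampling bounds [5, Lemmas 3.3 and 5.2] hold for any fixed center set. The discrete optimum in Chen's error bounds is at most $2^z\nu_z(C,P)$ for every $C$ of size at most $K$, so only the constants change.

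**THEOREM 6.3.** *For $n$ points of $\{1,\dots,\Delta\}^d$ in the maximum norm, the guarantees of Theorems 4.6 and 5.2 can be achieved with probability at least 0.9 using*
$$O(ndk)+\mathrm{poly}(k,d,\log(n\Delta),1/\varepsilon)$$
*arithmetic operations. They can also be achieved in one pass over an insertion-only stream of at most $n$ points, in polynomial time and $\mathrm{poly}(k,d,\log(n\Delta),1/\varepsilon)$ space.*

*Proof.* For the first claim, we may assume $k\le\sqrt n$, since otherwise the whole input has size polynomial in $k$, $d$, and $\log\Delta$.

Let $Y$ be the grid in $[1,\Delta]^d$ with spacing $1/\lceil2n/\varepsilon\rceil$. Compute $\mathcal S$ by Theorem 6.2 with $K=3k$. If $\mathcal S$ has at most $k$ distinct points, return them. They have cost zero on $\mathcal S$, and hence on $P$. Otherwise, run Theorem 4.6 or 5.2 on $\mathcal S$. This returns at most $3k$ centers. They lie in $[1,\Delta]^d$, because each of their coordinates lies between coordinates of input points.

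In this case $P$ has more than $k$ distinct points, so $\mathrm{opt}_z(k,P)^{1/z}\ge1/2$. Rounding centers in $[1,\Delta]^d$ to $Y$ changes each of $\nu_z(C,P)^{1/z}$ and $\nu_z(C,\mathcal S)^{1/z}$ by at most $\varepsilon/2\le\varepsilon\,\mathrm{opt}_z(k,P)^{1/z}$, by Minkowski's inequality.

An optimal solution for $P$ may be taken inside $[1,\Delta]^d$. Rounding it and using the coreset property gives $\mathrm{opt}_z(k,\mathcal S)\le(1+O(\varepsilon))\,\mathrm{opt}_z(k,P)$. The same argument, applied to the returned centers, bounds their cost on $P$ by $(2^z+O(\varepsilon))\,\mathrm{opt}_z(k,P)$. Rescaling $\varepsilon$ completes the proof. □

## 7. Conclusions.

For continuous facility location in the maximum norm, the factor 2 that comes from not knowing the optimal centers is the only loss a polynomial time algorithm must incur. The same holds, up to $\varepsilon$, for $k$-median clustering with $\lceil1.64k\rceil$ centers.

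Two questions remain. The first is whether continuous $k$-median in $\ell_\infty^d$ admits ratio $2+\varepsilon$ with exactly $k$ centers. We have no evidence that the constants 1.64 and 2.2 are optimal. The second is whether facility location with $z=1$ admits ratio 2 in every normed space. Lemma 4.1 reflects the hyperconvexity of the maximum norm [1], a property that other norms generally lack.

## Appendix A. The lower bounds.

The hardness results used above are not new. The embedding below is that of Cohen-Addad, Karthik, and Lee [9]; see [4] for facility location. We include a short proof that covers all of our cases. It relies on Zuckerman's theorem [17]: for every $\delta>0$, approximating the chromatic number of an $N$-vertex graph within $N^{1-\delta}$ is NP-hard.

**THEOREM A.1.** *Fix an integer $z\ge1$ and constants $\beta\ge1$ and $0<\varepsilon<1$. Let $X=\ell_\infty^d$, with $d$ part of the input. Unless P = NP, no polynomial time algorithm*

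(i) *finds at most $\beta k$ centers of cost at most $(2^z-\varepsilon)\,\mathrm{opt}_z(k,P)$, or*

(ii) *approximates continuous facility location within $2^z-\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is rational. Let $G$ be a graph with $N$ vertices and at least one edge. Orient its edges, and use one coordinate per edge. The point of a vertex has entry 2 on its outgoing edges, $-2$ on its incoming edges, and 0 elsewhere. Coinciding points are merged into a weighted point.

The points of an independent set have disjoint supports, so half their sum is within distance 1 of each of them. Hence $\mathrm{opt}_z(k,P)\le N$ if $G$ is $k$-colorable. Adjacent vertices are at distance 4. Hence the vertices at distance less than 2 from any one center form an independent set.

Suppose that $G$ is $k$-colorable. Either algorithm then yields $O(k)$ centers with $\nu_z(C,P)\le(2^z-\varepsilon/2)N$. For (i), this is immediate. For (ii), take $f=\varepsilon2^{-z-1}N/k$. The optimum is at most $(1+\varepsilon2^{-z-1})N$, so the output has total cost at most $(2^z-\varepsilon/2)N$. In particular, it has at most $2^{2z+1}k/\varepsilon$ centers.

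At least $\varepsilon2^{-z-1}N$ vertices are then at distance less than 2 from $C$. Coloring them by their nearest centers is proper and uses $O(k)$ colors. Repeat on the remaining induced subgraph with fresh colors, using a single color once no edges remain. After $O(\log N)$ rounds, the graph is colored with $O(k\log N)$ colors.

Try every $k\le N$, discard the runs that do not finish within this number of rounds, and keep the best coloring. This approximates the chromatic number within $O(\log N)$ in polynomial time, which implies P = NP. □
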